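# When Zero Loss Means the Right Distribution: Identifiability of Sinkhorn Training on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generators on compact manifolds can be trained by driving the velocity field of the Sinkhorn divergence to zero. Nurgulan et al. (2026) proved that a field vanishing on the *whole manifold* identifies the target if and only if the Gibbs kernel is nondegenerate. The training loss, however, evaluates the field only at model samples. We study identifiability under this weaker hypothesis. We first give a necessary and sufficient condition that contains their theorem as a special case. It shows that nondegeneracy is not enough: the squared geodesic cost on the torus has spurious zero-loss models with bounded densities at every regularization level. Our main result is that, for the heat, subordinated heat and Matérn costs on any compact connected manifold, zero loss identifies an arbitrary target whenever the model is absolutely continuous. The result extends to singular models, down to the sharp threshold of codimension one for the first two families and for Matérn kernels of integer or half-integer smoothness. For Matérn costs, a power of the loss also bounds the Wasserstein distance to the target, assuming only an $L^r$ bound on the model density.

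## 1 Introduction

W-Flow (Han et al., 2026) trains a one-step generator by moving its samples along the Wasserstein gradient of the Sinkhorn divergence. RW-Flow (Nurgulan et al., 2026) brings this method to compact Riemannian manifolds. Its main theorem concerns a symmetric Lipschitz cost: the implication "$V_{q,p}\equiv0$ on $\mathcal M$ $\Rightarrow q=p$" holds exactly when the Gibbs kernel is nondegenerate.

The loss does not measure the field on all of $\mathcal M$. It is an average over the model $q$, so it says nothing about regions the model has abandoned. This is the situation in mode collapse, where a guarantee is most needed. We therefore ask: *for which costs, and which models, does zero training loss force $q=p$?*

We give three results.

- **An exact criterion** (Theorem 3.2). For any Lipschitz cost, we characterize identifiability from the field on a connected part of $\mathcal M$. The RW-Flow theorem is the case where this part is all of $\mathcal M$. Two costs used in RW-Flow can fail the criterion (Proposition 3.5).
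- **Identifiability from the loss** (Theorem 3.3). For every spectral cost proposed in RW-Flow, and for two much larger classes, a spurious zero-loss model must put mass on a set of lower dimension. We assume nothing about the target, no connectedness of the support, and no analyticity of the metric.
- **Stability** (Theorem 3.4). For Matérn costs, $W_1(q,p)\le C\mathcal L(q,p)^\theta$, uniformly over all targets and all models in an $L^r$ ball.

The second result is not a consequence of unique continuation, since a nonzero Matérn field can vanish on a large open set. Our proof uses instead the positivity of the target, through a maximum principle.

## 2 Background: RW-Flow

Let $(\mathcal M,g)$ be a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary. Let $c$ be a Lipschitz cost, $\varepsilon>0$, and $k=e^{-c/\varepsilon}$. For a finite signed measure $\sigma$, write $(k*\sigma)(x)=\int k(x,y)\,d\sigma(y)$, and put $k^\top(x,y)=k(y,x)$. The kernel is *nondegenerate* if $k*\sigma\equiv0$ implies $\sigma=0$.

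For $q,p\in\mathcal P(\mathcal M)$, the dual potentials of entropic optimal transport are the continuous solutions of
$$e^{-u_{qp}/\varepsilon}=k*(e^{v_{qp}/\varepsilon}p),\qquad e^{-v_{qp}/\varepsilon}=k^\top*(e^{u_{qp}/\varepsilon}q).\tag{1}$$
They exist, are Lipschitz, and are unique up to $(u+C,v-C)$ (Feydy et al., 2019; Nutz, 2021). The velocity field and the loss are
$$V_{q,p}=-\nabla_g(u_{qp}-u_{qq}),\qquad \mathcal L(q,p)=\int\|V_{q,p}\|_g^2\,dq.$$
The loss is defined if $c$ is $C^1$ or $q\ll\mathrm{vol}$. For symmetric $c$, $V_{q,p}$ is the negative Wasserstein gradient of the Sinkhorn divergence.

RW-Flow trains a generator $f$, with law $q=f_\#q_0$, on the objective $\int d_g^2(x,\exp_x(\eta V_{q,p}(x)))\,dq$. For a small step $\eta$, this equals $\eta^2\mathcal L(q,p)$. We call $q$ *spurious* for $p$ if $\mathcal L(q,p)=0$ and $q\ne p$.

## 3 Identifiability from the Training Loss

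We first rewrite the field (Sec. 3.1), then derive the exact criterion (Sec. 3.2), and finally examine specific costs (Sec. 3.3).

### 3.1 Velocity Fields as Kernel Ratios

Fix $q$. For each $p$, normalize $v_{qp}$ so that $\bar p:=e^{v_{qp}/\varepsilon}p$ is a probability measure. The case $p=q$ defines $\bar q$. Such reweighted measures appear in Feydy et al. (2019) and in the proof of the RW-Flow theorem. We use them as coordinates for the target.

**Lemma 3.1.** *The map $p\mapsto\bar p$ is a bijection of $\mathcal P(\mathcal M)$, with inverse*
$$\Phi_q(\mu)=\Big(k^\top*\frac{q}{k*\mu}\Big)\,\mu .$$
*Moreover $C^{-1}p\le\bar p\le Cp$ with $C=\max k/\min k$, and*
$$V_{q,p}=\varepsilon\nabla_g\log h,\qquad h:=\frac{k*\bar p}{k*\bar q}.\tag{2}$$

*Proof.* By (1), $e^{-u_{qp}/\varepsilon}=k*\bar p$ and $p=\Phi_q(\bar p)$. This gives (2), the bounds, and injectivity. Given $\mu\in\mathcal P(\mathcal M)$, the measure $p=\Phi_q(\mu)$ has mass one by Fubini's theorem. The functions $u=-\varepsilon\log(k*\mu)$ and $v=-\varepsilon\log\big(k^\top*\frac{q}{k*\mu}\big)$ solve (1), so $\bar p=\mu$. ∎

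### 3.2 Identifiability via One-Sided Nondegeneracy

Call a nonzero finite measure $\omega\ll\mathrm{vol}$ *connected* if every Lipschitz function whose gradient vanishes $\omega$-a.e. is constant on $\operatorname{supp}\omega$. Volume on a connected open set is an example. So is every absolutely continuous model $f_\#q_0$ with $f:\mathcal M\to\mathcal M$ Lipschitz and $q_0$ equivalent to $\mathrm{vol}$: the composition of such a function with $f$ has zero gradient a.e.

**Definition.** The kernel $k$ is *nondegenerate at $q$ on $E\subset\mathcal M$* if $\sigma=0$ is the only finite signed measure with $\sigma\ge-q$ and $k*\sigma=0$ on $E$.

**Theorem 3.2.** *Let $c$ be Lipschitz, not necessarily symmetric. Let $\omega$ be connected and $q\in\mathcal P(\mathcal M)$. The following are equivalent:*

1. *For every $p\in\mathcal P(\mathcal M)$, $V_{q,p}=0$ $\omega$-a.e. implies $p=q$.*
2. *The kernel $k$ is nondegenerate at $q$ on $\operatorname{supp}\omega$.*

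The proof is in App. B.1. Take $\omega=\mathrm{vol}$ and let $q$ vary. Since every $\sigma\neq0$ satisfies $\sigma/\|\sigma\|\ge-|\sigma|/\|\sigma\|$, we recover the RW-Flow theorem. Taking $\omega=q$ instead characterizes the connected models that are never spurious.

### 3.3 Cost Functions

#### 3.3.1 Spectral Costs

Let $(\lambda_n,\phi_n)$ be the orthonormal eigenpairs of $-\Delta$. A spectral cost is $c=-\varepsilon\log k_\rho$, where
$$k_\rho(x,y)=\sum_n\rho(\lambda_n)\phi_n(x)\phi_n(y)>0.$$
Multiplying $\rho$ by a positive constant does not change $V$.

**Definition.** A spectral density is a *Thorin density* if
$$\rho(\lambda)=\exp\Big(-\int_0^\infty\log(1+\lambda/r)\,d\Theta(r)\Big)$$
for a positive measure $\Theta$ on $(0,\infty)$ that makes the integral finite. Its *order* is $s=\Theta((0,\infty))\le\infty$.

These are the Laplace transforms of driftless generalized gamma convolutions (Bondesson, 1992). If $s>(d+1)/2$, then $k_\rho$ is positive and $C^1$ (App. B.2). There are two basic examples.

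- The Matérn density $(1+\lambda/r_0)^{-\nu-d/2}$ has order $\nu+d/2$. Our condition on $s$ is the RW-Flow condition $\nu>1/2$.
- The subordinated heat density $e^{-t\lambda^\alpha}$, $0<\alpha<1$, has $d\Theta=\frac{t\alpha\sin\pi\alpha}{\pi}r^{\alpha-1}dr$ and infinite order.

A *hypersurface* means a smooth embedded submanifold of dimension $d-1$, not necessarily closed or connected. We can now state the main theorem.

**Theorem 3.3.** *Let $c=-\varepsilon\log k_\rho$, let $p\in\mathcal P(\mathcal M)$ be arbitrary, and suppose that $q$ is spurious for $p$.*

*(i) If $0<\rho(\lambda_n)\le Ce^{-b\sqrt{\lambda_n}}$ for some $b>0$, then $q$ is concentrated on finitely many hypersurfaces. In fact, whenever $q\ne p$, the field $V_{q,p}$ vanishes to infinite order at no point.*

*(ii) If $\rho$ is a Thorin density of infinite order, then $q$ gives positive mass to a hypersurface.*

*(iii) If $\rho$ is a Thorin density of order $s\in(\frac{d+1}2,\infty)$, then $q$ gives positive mass to a Borel set of Hausdorff dimension at most*
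$$d_*=d-\min\{1,\,2(s-m)\}<d,\qquad m=\lceil s\rceil-1 .$$

*In each case, if $q\ll\mathrm{vol}$, then $\mathcal L(q,p)=0$ if and only if $q=p$.*

The proof is in App. B.3–B.5. We have $d_*=d-1$ whenever $s-m\ge1/2$, in particular for Matérn kernels with $2\nu\in\mathbb N$. Proposition 3.5(c) shows that the dimension $d-1$ cannot be lowered.

In (i), the condition $\rho(\lambda_n)\ne0$ is also necessary. Otherwise the uniform model is spurious, by Theorem 3.2 with $\sigma$ a small multiple of $\phi_n\mathrm{vol}$.

The mechanism of (i) is unavailable in (iii). Let $\varphi\not\equiv0$ be smooth and vanish on a nonempty open set $O$. Take $q$ uniform and $\bar p\propto\bar q+t\,\rho(-\Delta)^{-1}\varphi\,\mathrm{vol}$ with $t>0$ small. Then $V_{q,p}=0$ on $O$, although $p\ne q$. To prove (ii) and (iii), we factor $k_\rho$ into resolvents of $\Delta$ and one kernel that obeys a maximum principle. The resolvents are inverses of local operators, so they can be removed using only the values of the field on the model.

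The argument also controls models with small loss.

**Theorem 3.4.** *Fix $r>1$ and $A<\infty$. Let $q$ range over probability densities with $\|q\|_{L^r}\le A$, and let $p$ range over $\mathcal P(\mathcal M)$. In each case of Theorem 3.3, $W_1(q,p)\to0$ uniformly as $\mathcal L(q,p)\to0$. In case (iii),*
$$W_1(q,p)\le C\,\mathcal L(q,p)^{\theta},$$
*where $\theta=\theta(d,s,r)>0$ and $C=C(\mathcal M,g,\rho,\varepsilon,r,A)$.*

The proof is in App. B.6. Some restriction on $q$ is needed. Indeed, $\mathcal L$ is weakly continuous, so one can smooth the model in Proposition 3.5(c).

#### 3.3.2 Distance-Based Costs and Sharpness

**Proposition 3.5.** *Let $\varepsilon>0$ be arbitrary.*

*(a) Let $c=\frac12d_g^2$ on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $I$ be a closed arc of length in $(0,\pi)$. The uniform distribution on $I\times\mathbb T^{d-1}$ is spurious for a target whose density on $\mathbb T^d$ lies between two positive constants.*

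*(b) Let $c=\|x-y\|^2$ on $\mathcal M\subset\mathbb R^D$. Suppose $\mathcal M$ contains an open piece $O$ of an affine $d$-plane and a translate $O+e$, with $e\ne0$ orthogonal to the plane. Every $q$ supported in $O$ is spurious for a target supported in $O+e$.*

*(c) On $\mathbb S^d$, for every isometry-invariant $C^1$ cost, the uniform distribution on the equator is spurious for the uniform distribution on $\mathbb S^d$.*

The proof is in App. B.7. The boundary of a cube with smoothly rounded edges satisfies (b). Table 1 compares the two notions of identifiability.

**Table 1.** The middle column is due to Nurgulan et al. (2026).

| Cost | $V\equiv0\Rightarrow q=p$ | $\mathcal L=0\Rightarrow q=p$ |
|---|---|---|
| Heat; subordinated, $\alpha\ge\frac12$ | yes | unless $q$ lives on finitely many hypersurfaces |
| Subordinated, $\alpha<\frac12$ | yes | unless $q$ charges a hypersurface |
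| Matérn, $\nu>\frac12$ | yes | unless $q$ charges a set of dimension $\le d_*$ |
| Squared geodesic on $\mathbb T^d$ | for a.e. $\varepsilon$ | fails for every $\varepsilon$, even for densities |
| Chordal | yes | fails on some $\mathcal M$, even for densities |

## 4 Related Work

**Identifiability of Sinkhorn Fields.** Besides Han et al. (2026) and Nurgulan et al. (2026), He et al. (2026) prove identifiability in Euclidean space when the model density is positive on a connected domain carrying the target. Hardion and Lacombe (2026) show that flows started from singular Gaussians can miss the target.

**Drifting Models.** For the models of Deng et al. (2026), Lai et al. (2026) point out that the loss controls the field only $q$-a.e. For the Euclidean Gaussian kernel, analyticity shows that vanishing on an open set suffices (Kazanskii et al., 2026). Lee and Chun (2026) prove identifiability of Euclidean mean-shift fields that vanish everywhere, including Matérn ones, together with stability bounds over an observation region. The field (2) is the kernel-gradient drift of Esteban-Casadevall et al. (2026) for the pair $(\bar q,\bar p)$. By Lemma 3.1, Theorem 3.3 therefore holds for their loss too.

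**Critical Points of Kernel Discrepancies.** The closest rigidity results concern the maximum mean discrepancy, whose field is linear in $p-q$. Building on Boufadène and Vialard (2023), Rosenzweig et al. (2026) show for the kernels $-|x-y|^a$ on $\mathbb R^d$, $0<a<2$, that absolutely continuous critical points equal the target in most regimes. Applying powers of the Laplacian to the criticality condition is an idea from this line of work. Here the field is a ratio, the kernel may have infinite order, and the model may be singular. Chizat et al. (2026) obtain Łojasiewicz inequalities for Sobolev discrepancies on the torus under positive lower bounds and Sobolev regularity. Theorem 3.4 needs neither assumption.

**Analytic Tools.** Lemma B.1 is a version of the factorization used by Simon (2015) and Kwaśnicki (2017) for bell-shaped densities. Lemma B.2 is a form of Kato's inequality and of the classical domination principle (Landkof, 1972); we prove the version we need. The reduction to elliptic unique continuation in case (i) is in the spirit of Lin (1990).

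## 5 Conclusion

Nondegeneracy certifies the field, but not the loss. For the spectral costs of RW-Flow, the loss itself identifies the target unless the model charges a lower-dimensional set. Our results concern the population loss and do not assert that training drives it to zero. We leave open whether $d_*$ can be lowered to $d-1$ when $s-m<1/2$, the optimal exponent $\theta$, and the two geodesic costs on $\mathbb S^d$ for $d\ge2$.

# Appendix

App. A collects notation and standard facts. App. B contains the proofs.

## A Notation and Standard Facts

We write $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition and $\|\sigma\|$ for total variation. Constants $C$ may change from line to line and never depend on $p$ or $q$. A function is *flat* at $x$ if it vanishes there to infinite order. With $h$ as in (2), set
$$h_0=\min_{\mathcal M}h,\qquad Z=\{\nabla h=0\}.$$
Thus $\mathcal L(q,p)=0$ means $\bar q(Z)=1$. A measure that annihilates every $\phi_n$ is zero.

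The heat kernel $H_t$ is smooth, positive and Markovian, and $H_t(x,y)\to0$ as $t\to0$ for $x\ne y$. The Minakshisundaram–Pleijel expansion (Berline et al., 1992, Thm. 2.30) gives, for all $t>0$ and $x,y$,
$$|\nabla_x^jH_t(x,y)|\le C_j\big(1+t^{-(d+j)/2}e^{-d_g(x,y)^2/5t}\big),\tag{H1}$$
$$1+H_t(x,y)\asymp1+t^{-d/2}e^{-d_g(x,y)^2/4t}.\tag{H2}$$

For a finite measure $\zeta$ on $[0,\infty)$, let
$$P_\zeta=\int e^{t\Delta}\,d\zeta(t),\qquad H_\zeta=\int_{(0,\infty)}H_t\,d\zeta(t).$$
Then $P_\zeta\sigma=\zeta(\{0\})\sigma+(H_\zeta*\sigma)\mathrm{vol}$, and $P_\zeta P_{\zeta'}=P_{\zeta*\zeta'}$. The kernel $H_\zeta$ is lower semicontinuous, and smooth off the diagonal. If $\zeta((0,\infty))>0$, then $\inf H_\zeta>0$.

## B Proofs

### B.1 Proof of Theorem 3.2

Let $E=\operatorname{supp}\omega$.

(2 ⇒ 1) If $V_{q,p}=0$ $\omega$-a.e., then $h$ equals a constant $h_E$ on $E$. The measure $\sigma=\bar p-h_E\bar q$ satisfies $\sigma\ge-Cq$ and $k*\sigma=0$ on $E$. Hence $\sigma=0$. Comparing masses gives $\bar p=\bar q$, so $p=q$.

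(1 ⇒ 2) Suppose $\sigma\ne0$, $\sigma\ge-q$, and $k*\sigma=0$ on $E$. For small $t>0$, we have $\bar q+t\sigma\ge\bar q/2$. By Lemma 3.1, there is $p$ with
$$\bar p\propto\bar q+t\sigma.\tag{3}$$
The Lipschitz function $h$ is constant on $E$, so $V_{q,p}=0$ a.e. on $E$. If $p=q$, then $\sigma$ is a nonzero multiple of $\bar q$, and $k*\sigma$ has no zeros. Hence $p\ne q$. ∎

### B.2 Factorization and a Maximum Principle

Let $\rho$ be a Thorin density of order $s>(d+1)/2$. In particular, $s>1$.

**Lemma B.1.** *There are numbers $r_j>0$, indexed by the integers $1\le j<s$, and a Bernstein function $\psi$ with $\psi(0)=1$, such that*
$$\frac1{\rho(\lambda)}=\psi(\lambda)\prod_{1\le j<s}\Big(1+\frac\lambda{r_j}\Big),\qquad\sum_j\frac1{r_j}<\infty.$$
*If $s<\infty$, then $\psi(\infty)=\infty$.*

*Proof.* Write $\Theta(r)=\Theta((0,r])$, and put
$$r_j=\inf\{r:\Theta(r)>j\},\qquad \xi(r)=\Theta(r)-\#\{j\ge1:\Theta(r)>j\}\in[0,1].$$
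We have $\log(1+\lambda/r')=\int_{r'}^\infty\big(\frac1r-\frac1{r+\lambda}\big)dr$. Tonelli's theorem therefore gives the factorization, with
$$\psi(\lambda)=\exp\int_0^\infty\Big(\frac1r-\frac1{r+\lambda}\Big)\xi(r)\,dr .$$
Every finite function of this form with $0\le\xi\le1$ is a complete Bernstein function (Schilling et al., 2012, Thm. 6.10). Finiteness of the product gives $\sum1/r_j<\infty$. If $s<\infty$, then $\xi(r)\to s-m>0$ as $r\to\infty$, so $\psi(\infty)=\infty$. ∎

Since $\psi$ is Bernstein, $e^{-t\psi}$ is the Laplace transform of a measure $\zeta_t$ on $[0,\infty)$ of mass $e^{-t}$. These measures form a convolution semigroup, and $\zeta_t\to\delta_0$ weakly as $t\to0$ (Schilling et al., 2012, Thm. 5.2). The probability measure $\upsilon=\int_0^\infty\zeta_t\,dt$ has Laplace transform $1/\psi$. Put
$$T_t=P_{\zeta_t},\qquad U=P_\upsilon=\int_0^\infty T_t\,dt,\qquad N=H_\upsilon,\qquad a=\upsilon(\{0\})=1/\psi(\infty).$$

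Let $\chi_n$ be the law of a sum of independent exponential variables with rates $r_j$, $n<j<s$. Then $\chi_0$ has no atom at $0$, and $\rho$ is the Laplace transform of $\chi_0*\upsilon$. Hence
$$k=k_\rho=H_{\chi_0*\upsilon}>0,\qquad (k*\sigma)\,\mathrm{vol}=P_{\chi_0}U\sigma.\tag{4}$$

For every $s'<s$, we have $\rho(\lambda)=O(\lambda^{-s'})$. Thus, for $0<b<s$,
$$\int t^{-b}\,d(\chi_0*\upsilon)(t)=\frac1{\Gamma(b)}\int_0^\infty\lambda^{b-1}\rho(\lambda)\,d\lambda<\infty .$$
Integrating (H1), and using $e^{-d_g^2/5t}\le C(t/d_g^2)^{\gamma/2}$ for $t\le1$, we obtain
$$|\nabla_x^jk(x,z)|\le C\,d_g(x,z)^{-\gamma}\qquad\text{if }\gamma\ge0\text{ and }\gamma>d+j-2s.\tag{5}$$
In the same way, $k\in C^j$ for $j<2s-d$. Interpolating in (H1) shows that $k(\cdot,z)$ is bounded in $C^{1,\kappa}$ for $0<\kappa<\min\{1,2s-d-1\}$. So is $h$, uniformly in $p$ and $q$.

**Lemma B.2.** *Let $\sigma=\sigma_1-\sigma_2$, where $\sigma_1,\sigma_2$ are finite positive measures.*

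*(a) If $\sigma_2\ll\mathrm{vol}$ and the Borel set $Y$ carries $(U\sigma)^-$, then $\|(U\sigma)^-\|\le\sigma_2(Y)$.*

*(b) Suppose $a=0$. If $N*\sigma_2<\infty$ and $N*\sigma_2\le N*\sigma_1$ hold $\sigma_2$-a.e., then $U\sigma\ge0$.*

*Proof.* Let $Y$ carry $(U\sigma)^-$ and put $\omega=-U\sigma$. Choose $Y'\subset Y$ with $\omega(Y')=\|\omega^+\|$. We have
$$\omega-T_t\omega=-\int_0^tT_\tau\sigma\,d\tau\le\int_0^tT_\tau\sigma_2\,d\tau,\qquad (T_t\omega)(Y')\le e^{-t}\|\omega^+\|.$$
Evaluate on $Y'$, divide by $t$, and let $t\to0$. For arbitrary $\sigma_2$, this gives
$$\|(U\sigma)^-\|\le\limsup_{t\to0}\,(T_t\sigma_2)(Y).\tag{6}$$

(a) If $\sigma_2\ll\mathrm{vol}$, then $T_t\sigma_2\to\sigma_2$ in total variation, and (6) gives the claim.

(b) Assume $\sigma_2\neq0$. Fix $0<b<1$ and let $Y=\{b\,N*\sigma_2>N*\sigma_1\}$. Take $x$ with $L:=N*\sigma_2(x)<\infty$ and $L\le N*\sigma_1(x)$. Then $L>0$. Choose $L'\in(L,L/b)$ and $\delta\in(0,L)$.

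By lower semicontinuity, $x$ has a neighborhood $O$ on which $N*\sigma_1>bL'$ and $N*\sigma_2>L-\delta$. On $Y\cap O$, we then have $N*\sigma_2>L'$. Put $\pi_t=T_t\delta_x$. Since $\zeta_t*\upsilon\le\upsilon$,
$$L\ge\int N*\sigma_2\,d\pi_t\ge(L-\delta)\,\pi_t(O)+(L'-L)\,\pi_t(Y\cap O).$$
As $t\to0$, $\pi_t(O)\to1$ and $\pi_t(\mathcal M\setminus O)\to0$. Hence $\limsup\pi_t(Y)\le\delta/(L'-L)$, and so $\pi_t(Y)\to0$.

This holds for $\sigma_2$-a.e. $x$, so $(T_t\sigma_2)(Y)\to0$ by dominated convergence. Applying (6) to $\sigma_1-b\sigma_2$ gives $U(\sigma_1-b\sigma_2)\ge0$. Let $b\to1$. ∎

**Lemma B.3.** *If $U(\bar p-h_0\bar q)\ge0$, then $p=q$.*

*Proof.* Let $\sigma=\bar p-h_0\bar q$. By (4) and continuity, $k*\sigma\ge(\inf H_{\chi_0})\|U\sigma\|$ everywhere. But $k*\sigma$ vanishes at a minimum point of $h$. So $U\sigma=0$, which gives $\psi(\lambda_n)^{-1}\int\phi_n\,d\sigma=0$ for all $n$. Thus $\sigma=0$ and $\bar p=\bar q$. ∎

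### B.3 Proof of Theorem 3.3(i)

We start with an observation valid for any smooth $k$. Let $Z_\infty$ be the set of $x$ at which $h-h(x)$ is flat, and fix a finite atlas. At $x\in Z\setminus Z_\infty$, choose a nonzero derivative $\partial^{\beta+e_i}h(x)$ of least positive order. Then $|\beta|\ge1$, and $x$ lies on the hypersurface
$$\{\partial^\beta h=0,\ \nabla\partial^\beta h\ne0\}.$$
So countably many hypersurfaces cover $Z\setminus Z_\infty$. If $Z_\infty=\emptyset$, the least order is bounded by compactness, and finitely many suffice. For $x\in Z_\infty$, put $\sigma_x=\bar p-h(x)\bar q$. Then
$$k*\sigma_x=(h-h(x))\,k*\bar q\quad\text{is flat at }x.\tag{7}$$

Now assume (i). By Weyl's law and elliptic estimates, $n$ and each $C^j$ norm of $\phi_n$ grow at most polynomially in $\lambda_n$. Hence $k$ is smooth. It suffices to show that $Z_\infty\ne\emptyset$ forces $p=q$.

Let $x\in Z_\infty$, fix a multi-index $\beta$, and set
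$$A_n=\rho(\lambda_n)\,\partial^\beta\phi_n(x)\int\phi_n\,d\sigma_x .$$
Then $\sum|A_n|e^{b\sqrt{\lambda_n}/2}<\infty$. By (7),
$$\sum_nA_n\lambda_n^j=\partial^\beta(-\Delta)^j(k*\sigma_x)(x)=0\qquad(j\ge0).$$
So $\sum A_n\cos(t\sqrt{\lambda_n})$ is holomorphic on $|\operatorname{Im}t|<b/2$ and flat at $0$. It therefore vanishes identically. Taking its mean over $\mathbb R$ against $\cos(t\sqrt\lambda)$ gives $\sum_{\lambda_n=\lambda}A_n=0$ for each eigenvalue $\lambda$.

Since $\rho(\lambda)\ne0$ and $\beta$ was arbitrary, the eigenfunction $\sum_{\lambda_n=\lambda}\phi_n\int\phi_n\,d\sigma_x$ is flat at $x$. On a connected manifold, an eigenfunction that is flat at a point is zero (Aronszajn, 1957). Hence $\sigma_x=0$ and $p=q$. ∎

### B.4 Proof of Theorem 3.3(ii)

Suppose $\mathcal L(q,p)=0$ and $q$ gives no mass to any hypersurface. Put $\sigma=\bar p-h_0\bar q$. By Lemma B.3, it suffices to prove $U\sigma\ge0$.

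**Step 1: removing the resolvents.** The kernel $k$ is smooth, so $\bar q(Z_\infty)=1$ by App. B.3. Consider the smooth positive kernels
$$k_n=\prod_{j\le n}(1-\Delta_x/r_j)\,k=H_{\chi_n*\upsilon}.$$
By (7), $k_n*\bar p=h\,k_n*\bar q\ge h_0\,k_n*\bar q$ on $Z_\infty$. Since $\sigma^-\le h_0\bar q$, for $\sigma^-$-a.e. $x$ we have
$$k_n*\sigma^-(x)\le k_n*\sigma^+(x)\qquad\text{for all }n.\tag{8}$$

**Step 2: passing to the limit.** The measures $\sigma^\pm$ are mutually singular. By Besicovitch's differentiation theorem (Federer, 1969, §§2.8–2.9), for $\sigma^-$-a.e. $x$,
$$\delta(r):=\sup_{0<r'\le r}\frac{\sigma^+(B(x,r'))}{\sigma^-(B(x,r'))}\longrightarrow0\qquad(r\to0).$$
Fix such an $x$ satisfying (8). By (H2), $1+k_n(x,\cdot)$ is comparable, uniformly in $n$, to a nonincreasing function of $d_g(x,\cdot)$. The superlevel sets of that function are balls centered at $x$. The layer-cake formula therefore gives
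$$\int_{B(x,r)}k_n(x,\cdot)\,d\sigma^+\le C\delta(r)\big(k_n*\sigma^-(x)+\|\sigma^-\|\big).$$
Together with (8), this yields
$$(1-C\delta(r))\,k_n*\sigma^-(x)\le C\delta(r)\|\sigma^-\|+\int_{\mathcal M\setminus B(x,r)}k_n(x,\cdot)\,d\sigma^+ .$$

Since $\sum1/r_j<\infty$, we have $\chi_n\to\delta_0$ weakly. Outside $B(x,r)$, it follows that $k_n(x,\cdot)\to N(x,\cdot)$, boundedly by (H1). Fixing one small $r$ shows that $\ell(x):=\limsup_n k_n*\sigma^-(x)$ is finite. Letting $r\to0$ gives $\ell(x)\le N*\sigma^+(x)$.

Next write $k_n=aH_{\chi_n}+H_{\chi_n*\upsilon'}$, where $\upsilon'=\upsilon-a\delta_0$. The function $t\mapsto H_t(x,y)$, extended by $0$ at $t=0$, is lower semicontinuous. Hence $\liminf_n H_{\chi_n*\upsilon'}\ge N$ pointwise. By Fatou's lemma, for $\sigma^-$-a.e. $x$,
$$\limsup_n\,a\,H_{\chi_n}*\sigma^-(x)+N*\sigma^-(x)\le\ell(x)\le N*\sigma^+(x),\qquad \ell(x)<\infty.\tag{9}$$

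**Step 3: the maximum principle.** If $a=0$, then (9) and Lemma B.2(b) give $U\sigma\ge0$.

Suppose $a>0$. At almost every point for the singular part of $\sigma^-$, we have $\sigma^-(B(x,r))/r^d\to\infty$. At such a point, (H2) gives $H_t*\sigma^-(x)\to\infty$ as $t\to0$, contradicting (9). So $\sigma^-$ has a density $\varphi$.

Now $H_{\chi_n}*\sigma^-\to\varphi$ in $L^1$, and hence a.e. along a subsequence. By (9), the set
$$Y=\{a\varphi+N*\sigma^->N*\sigma^+\}$$
has $\sigma^-(Y)=0$. It carries $(U\sigma)^-$, because $U\sigma\ge(N*\sigma^+-a\varphi-N*\sigma^-)\,\mathrm{vol}$. Lemma B.2(a) gives $U\sigma\ge0$. ∎

### B.5 Proof of Theorem 3.3(iii)

Here $a=0$ and there are $m\ge1$ resolvents. The kernel has limited smoothness, so we differentiate only on sets where a Riesz potential is bounded.

Fix $\gamma\in(d_*,d)$ and $0<\kappa<\min\{1,\,2s-d-1,\,\gamma-d_*\}$. For $\Lambda\ge1$, put
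$$I_\gamma(x)=\int d_g(x,z)^{-\gamma}\,d(\bar p+\bar q)(z),\qquad E_\Lambda=\{I_\gamma\le\Lambda\}.$$
Markov's inequality gives $\mathrm{vol}(\mathcal M\setminus E_\Lambda)\le C/\Lambda$. The set $\{I_\gamma=\infty\}$ has Hausdorff dimension at most $\gamma$. Otherwise it would carry a nonzero Frostman measure of exponent greater than $\gamma$, against which $I_\gamma$ is integrable.

Cover $\mathcal M$ by finitely many compact coordinate cubes. On one such cube $Q$, for $|\beta|\le2m$ and $I_\gamma(x)<\infty$, define
$$F_\beta(x)=\int\partial_x^\beta k(x,z)\,d\bar p(z),\qquad G_\beta(x)=\int\partial_x^\beta k(x,z)\,d\bar q(z),\qquad w_\beta=F_\beta-hG_\beta .$$
Neither measure has an atom at such an $x$. By (5), these functions are bounded by $C\Lambda$ on $Q\cap E_\Lambda$. Note that $w_0=0$.

Off the diagonal, $N=\prod_{j\le m}(1-\Delta_x/r_j)\,k$. This operator has order $2m$ and smooth coefficients. Thus, where $I_\gamma<\infty$, both $N*\bar p$ and $N*\bar q$ are finite, and
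$$|N*\bar p-h\,N*\bar q|\le C\max_{|\beta|\le2m}|w_\beta|.\tag{10}$$

**Lemma B.4.** *For $|\beta|\le2m-1$ and $x,y\in Q\cap E_\Lambda$,*
$$\Big|w_\beta(y)-w_\beta(x)-\sum_iw_{\beta+e_i}(x)(y_i-x_i)\Big|\le C\Lambda\big(|y-x|^{1+\kappa}+|\nabla h(x)|\,|y-x|\big).$$

*Proof.* Fix $z\ne x,y$. Let $K=\partial^\beta k(\cdot,z)$, $\varrho=\min\{d_g(x,z),d_g(y,z)\}$, and $\gamma_1=\gamma-\kappa>d_*$. By (5),
$$|\nabla K|\le Cd_g(\cdot,z)^{-\gamma_1},\qquad|\nabla^2K|\le Cd_g(\cdot,z)^{-\gamma_1-1}.$$
We claim that
$$|K(y)-K(x)-\nabla K(x)\cdot(y-x)|\le C|y-x|^{1+\kappa}\varrho^{-\gamma}.\tag{11}$$
Suppose first that $|y-x|\le c_0\varrho$, for a small constant $c_0$. The segment from $x$ to $y$ then stays at distance at least $\varrho/2$ from $z$. Taylor's formula bounds the left side by $C|y-x|^2\varrho^{-\gamma_1-1}$, which gives (11).

If $|y-x|>c_0\varrho$, it suffices to show that $|K(y)-K(x)|\le C|y-x|\varrho^{-\gamma_1}$.

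- For $d\ge2$, we have $\gamma_1>1$, and (5) gives $|K(x)|+|K(y)|\le C\varrho^{1-\gamma_1}$.
- For $d=1$, we have $\gamma_1<1$, and $K$ is continuous because $|\beta|<2s-1$. Integrating $|\nabla K|$ gives $|K(y)-K(x)|\le C|y-x|^{1-\gamma_1}$.

This proves (11). Integrating it against $\bar p$ and $\bar q$ gives first-order expansions of $F_\beta$ and $G_\beta$, with error $C\Lambda|y-x|^{1+\kappa}$. Multiply the expansion of $G_\beta$ by the $C^{1,\kappa}$ expansion of $h$ and subtract. The only extra first-order term is $G_\beta(x)\nabla h(x)\cdot(y-x)$, which gives the lemma. ∎

Let $X$ be the Borel set of points of $Z$ where the statement $N*\bar p=h\,N*\bar q<\infty$ fails. For $\Lambda\in\mathbb N$, $|\beta|\le2m-1$ and $1\le i\le d$, consider
$$S=\{x\in Q\cap Z\cap E_\Lambda:\ w_\beta(x)=0,\ |w_{\beta+e_i}(x)|\ge1/\Lambda\}.$$
Write $x'$ for $x$ without its $i$-th coordinate. For $x,y\in S$, Lemma B.4 gives
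$$|y_i-x_i|\le C\Lambda^2\big(|y'-x'|+|y-x|^{1+\kappa}\big).$$
For $|y-x|$ small, the last term can be absorbed. Hence $S$ lies locally in a Lipschitz graph, and its dimension is at most $d-1$.

Take a point of $Q\cap Z$ with $I_\gamma<\infty$ that lies in none of these countably many sets. By induction from $w_0=0$, all $w_\beta$ with $|\beta|\le2m$ vanish there. By (10), the point is not in $X$. Thus $\dim_HX\le\gamma$. Since $X$ does not depend on $\gamma$, we get $\dim_HX\le d_*$.

Finally, suppose $\mathcal L(q,p)=0$ and $q(X)=0$. Then $h_0\,N*\bar q\le N*\bar p<\infty$ holds $\bar q$-a.e. Lemmas B.2(b) and B.3 give $p=q$. ∎

### B.6 Proof of Theorem 3.4

**Uniform convergence.** Let $(q_n,p_n)\to(q,p)$ weakly. The map $(q,\mu)\mapsto\Phi_q(\mu)$ is jointly weakly continuous, and $\Phi_q$ is injective. By compactness, $\bar p_n\to\bar p$ and $\bar q_n\to\bar q$. Since $k\in C^1$, we get $h_n\to h$ in $C^1$. So $\mathcal L$ is jointly weakly continuous.

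The admissible pairs form a weakly compact set. By Theorem 3.3, $\mathcal L$ vanishes on this set only where $q=p$. The first assertion follows.

For the rate, assume (iii). Fix $\gamma$ and $\kappa$ as in App. B.5, depending only on $d$ and $s$. We may assume that $\delta=\mathcal L(q,p)$ is positive and small. Below, $\theta=\theta(d,s,r)>0$ may decrease from line to line.

**Step 1: the $w_\beta$ are small on most of the model.** Let $Z_\delta=\{|\nabla h|\le\delta^{1/4}\}$. Then $q(\mathcal M\setminus Z_\delta)\le C\delta^{1/2}$. Set $\eta_0=\delta^{1/4}$, $\eta_{j+1}=\eta_j^{\kappa/8}$, and
$$X_j=\Big\{x\in Q\cap Z_\delta:\ I_\gamma(x)<\infty,\ \max_{|\beta|\le j}|w_\beta(x)|>\eta_j\Big\}.$$
We show by induction that $\mathrm{vol}(X_j)\le C\eta_j$ for $j\le2m$. The set $X_0$ is empty.

Put $\tau=\eta_{j+1}$, $\Lambda=1/\tau$ and $l=\eta_j^{1/2}$, so that $l^\kappa=\tau^4$. Every point of $(X_{j+1}\setminus X_j)\cap E_\Lambda$ lies, for some $|\beta|=j$, in
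$$S=\{x\in Q\cap Z_\delta\cap E_\Lambda:\ |w_\beta(x)|\le l^2,\ \max_i|w_{\beta+e_i}(x)|>\tau\}.$$
Divide $Q$ into subcubes of side comparable to $l$. For $x,y\in S$ in the same subcube, Lemma B.4 gives
$$\Big|\sum_iw_{\beta+e_i}(x)(y_i-x_i)\Big|\le C\Lambda l^{1+\kappa}.$$
Fixing $x$, we see that $S$ meets the subcube inside a slab of width $C\Lambda l^{1+\kappa}/\tau=C\tau^2l$. Hence $\mathrm{vol}(S)\le C\tau^2$. Since $\mathrm{vol}(\mathcal M\setminus E_\Lambda)\le C\tau$, the induction is complete.

**Step 2: the maximum principle.** Let $\eta=\eta_{2m}$. Recall that $N*\bar q\ge\inf N>0$. By (10) and Step 1, there is a constant $C_1$ such that
$$N*\bar p\ge h_1\,N*\bar q,\qquad h_1:=h_0-C_1\eta,$$
on $Z_\delta$ outside a set of volume at most $C\eta$. Here $h_1>0$ for small $\delta$.

Put $\sigma=\bar p-h_1\bar q$ and $\Psi=N*\sigma\in L^1$. By Lemma B.2(a) and Hölder's inequality,
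$$\|\Psi^-\|_1\le h_1\,\bar q\{\Psi<0\}\le C\big(\delta^{1/2}+A\eta^{1-1/r}\big)\le C\delta^\theta .$$
By (4), almost everywhere,
$$k*\sigma\ge(\inf H_{\chi_0})\|\Psi^+\|_1-H_{\chi_0}*(\Psi^-\mathrm{vol}).$$
The function $k*\sigma$ is $C$-Lipschitz, and is at most $C\eta$ at a minimum point of $h$. Averaging over the ball of radius $l\le1$ around that point gives
$$\|\Psi^+\|_1\le C\big(\eta+l+l^{-d}\|\Psi^-\|_1\big).$$
Taking $l$ to be a small power of $\delta$ yields $\|k*\sigma\|_1\le\|\Psi\|_1\le C\delta^\theta$.

A bounded $C$-Lipschitz function satisfies $\|\cdot\|_\infty\le C\|\cdot\|_1^{1/(d+1)}$. Also $\int k*\sigma\,d\mathrm{vol}=1-h_1$, so $|1-h_1|\le C\delta^\theta$. We conclude that
$$\|k*(\bar p-\bar q)\|_\infty\le C\delta^\theta.\tag{12}$$

**Step 3: returning to $p$ and $q$.** Let $\varphi$ be 1-Lipschitz and vanish at some point, and let $0<t\le1$. Then $\|\varphi-e^{t\Delta}\varphi\|_\infty\le C\sqrt t$. Since $1+\lambda/r'\le(1+\lambda)(1+1/r')$ for all $r'>0$, we have $1/\rho(\lambda)\le C(1+\lambda)^s$. Expanding in eigenfunctions,
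$$\Big|\int e^{t\Delta}\varphi\,d(\bar p-\bar q)\Big|\le\sup_{\lambda\ge0}\frac{e^{-t\lambda}}{\rho(\lambda)}\,\|\varphi\|_2\,\|k*(\bar p-\bar q)\|_2\le Ct^{-s}\delta^\theta .$$
Optimizing $t$ gives $W_1(\bar p,\bar q)\le C\delta^\theta$.

Finally, by Lemma 3.1,
$$\frac{dp}{d\bar p}=k*\frac q{k*\bar p},\qquad\frac{dq}{d\bar q}=k*\frac q{k*\bar q}.$$
These functions are uniformly bounded and Lipschitz. By (12), they differ by at most $C\delta^\theta$. Hence $W_1(p,q)\le C\delta^\theta$. ∎

### B.7 Proof of Proposition 3.5

(a) Let $K$ be convolution on $\mathbb T$ with the periodic extension of $e^{-z^2/2\varepsilon}$, $|z|\le\pi$. The derivative of this profile has a jump $J\ne0$ at $\pi$. Hence
$$(1-\partial^2)K\varphi=-J\varphi(\cdot-\pi)+K'\varphi,$$
where $K'$ is convolution with a continuous function and is compact on $C(\mathbb T)$. So $K:C(\mathbb T)\to C^2(\mathbb T)$ is Fredholm. The operator $K_I\varphi=(K\varphi)|_I$ therefore has a range of finite codimension in $C^2(I)$, and this range is closed.

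Let $\mathcal X$ be the space of continuous functions supported in $I$. We claim that $K_I\mathcal X$ is dense in $C^2(I)$. View $I$ as an interval in $\mathbb R$; on $I\times I$, the kernel is the Euclidean Gaussian. A functional annihilating $K_I\mathcal X$ is a distribution $T$ supported in $I$ whose Gaussian convolution vanishes on $I$. That convolution is entire, so it vanishes on $\mathbb R$. Taking Fourier transforms gives $T=0$, which proves the claim.

Thus $K_I$ is onto, and hence open. By density, there are $\varphi_0\in\mathcal X$ and $\varphi_1\in C(\mathbb T)$ with
$$\|\varphi_1\|_\infty\le\tfrac12,\qquad K_I(1-\varphi_0-\varphi_1)=0.$$
Let $\sigma=(1-\varphi_0-\varphi_1)(x_1)\,\mathrm{vol}$ on $\mathbb T^d$. The Gibbs kernel is a product over coordinates, so $k*\sigma=0$ on $I\times\mathbb T^{d-1}$. The density of $\sigma$ is bounded, and it is at least $1/2$ off that set. For small $t>0$, formula (3) gives the required target.

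(b) For $x,y\in O$, we have $k(x,y+e)=e^{-\|e\|^2/\varepsilon}k(x,y)$. By Lemma 3.1, choose $p$ so that $\bar p$ is the translate of $\bar q$ by $e$. Then $h$ is constant on $O$, which is open in $\mathcal M$. So $V_{q,p}=0$ on $O$.

(c) Let $x$ lie on the equator. The geodesic symmetry of $\mathbb S^d$ at $x$ preserves $c$, $p$ and $q$. By uniqueness in (1), it preserves the continuous field $V_{q,p}$. Its differential at $x$ is $-\mathrm{Id}$, so $V_{q,p}(x)=0$. ∎
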